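# Optimal Evidence-dependent Bounds on Multi-way Sensitivity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

One propagation of evidence through a probabilistic network reveals how the probability of that evidence depends on each separate parameter. Renooij and Van der Gaag determined what this information implies when a single parameter is varied. In this paper, we determine what it implies when any number of parameters are varied together. We show that the best possible bound on an output probability, although NP-hard to compute exactly, can be approximated arbitrarily well in polynomial time, together with a singly connected network that nearly attains it. We also derive two bounds in closed form. One of these is independent of the number of parameters and has an optimal constant. We apply the results to bound all sensitivity values jointly, to limit the number of vertices in the unit window, and to establish the evidence-dependent admissible deviations that were left as an open problem.

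## 1 INTRODUCTION

A probabilistic network contains many numerical parameters, and typically all of them are somewhat inaccurate. A *sensitivity analysis* examines how these inaccuracies affect the network's output. Since a full analysis is costly, it is useful to have bounds that hold for every network and require only a few readily available numbers.

Chan and Darwiche [6, 7] bounded the change in the log-odds of an output probability in terms of the parameter changes alone. For changes in different probability tables, their bounds add up. Renooij and Van der Gaag derived evidence-invariant bounds on sensitivity functions and admissible deviations [18]. They then showed that tighter bounds follow from knowing how the probability of the evidence depends on the parameter under study [19]. These *evidence-dependent* bounds concern one parameter at a time. Later work addressed restricted network structures [20] and the computation of local effects of simultaneous shifts [2]. We know of no extension of the evidence-dependent bounds to simultaneous shifts in general networks.

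In this paper, we provide this extension, using the same propagation as [19]. Our main result, Theorem 3.2, yields in polynomial time a bound for any simultaneous shift, together with a network showing that the bound is optimal. Optimality holds up to an arbitrarily small relative change in the bound and in the probability $\Pr(e)$ of the evidence. For one parameter, the optimal bound is that of [19].

For many parameters, the magnitude of $\Pr(e)$, which cancels from the one-way bounds, becomes important. If the log-odds of $n$ parameters are each shifted by $\delta$, the Chan–Darwiche bound is $n\delta$. We obtain a bound with leading term $\delta\sqrt{2n\ln(1/\Pr(e))}$, and show that its constant cannot be improved.

Section 2 introduces our notation and reviews the one-way bounds. The multi-way bounds are established in Section 3. Section 4 applies them to sensitivity values, vertices and admissible deviations, and Section 5 concludes.

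## 2 SENSITIVITY FUNCTIONS

We consider a network of finite-valued variables and evidence $e$ with $\varepsilon=\Pr(e)>0$. The variable of interest $A$ has values $a_1,\ldots,a_K$, $K\ge2$, with $p_k=\Pr(a_k\mid e)>0$. To study a single output probability we take $K=2$, let $a_2$ be the complement of $a_1$, and write $p=p_1$.

Let $x$ be a parameter with original value $x_0\in(0,1)$. Under proportional co-variation, $\Pr(a_1\mid e)$ is given by the *sensitivity function*

$$f(x)=\frac{c_1x+c_2}{c_3x+c_4},$$

whose denominator is the probability of the evidence. One inward and one outward propagation yield $c_3$ and $c_4$ for all parameters [13], as well as the posterior distributions of all variables. The *sensitivity value* of $x$ is $|f'(x_0)|$. A hyperbolic $f$ has its vertical asymptote at $s=-c_4/c_3$, and has a *vertex in the unit window* if $|f'(x)|=1$ for some $x\in[0,1]$.

We replace $s$ by the equivalent quantity

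$$q=\frac{x_0(c_3+c_4)}{c_3x_0+c_4}=\frac{x_0(1-s)}{x_0-s},$$

where the first expression also covers $c_3=0$. The function $f$ is determined by $x_0$, $p$, $q$ and $f'(x_0)$. The main result of [19], given there in Tables 1 and 2, can now be written as

$$-\min\{pq,\,(1-p)(1-q)\}\;\le\; x_0(1-x_0)f'(x_0)\;\le\;\min\{p(1-q),\,(1-p)q\}. \tag{1}$$

For a multi-way analysis, we select any $n$ of the network's conditional distributions $\theta_1,\ldots,\theta_n$, possibly all of them. Each $\theta_j$ is taken to be a positive distribution on a set $\Omega_j$ of at least two entries. Zero entries are omitted and remain zero. Entries that are not under study may be merged into one, within which they co-vary proportionally. We write $q_j(b)$ for the quantity $q$ of the parameter $\theta_j(b)$.

The *summary* of the network consists of $\varepsilon$ and all numbers $\theta_j(b)$, $q_j(b)$ and $p_k$. It thus holds just the original values and the constants $c_3,c_4$ of every parameter.

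A *shift* replaces each $\theta_j$ by a positive distribution $\theta'_j$, and results in a distribution $\Pr'$. We study the ratio

$$R=\frac{\Pr'(a_1\mid e)}{\Pr'(a_2\mid e)}.$$

For $K=2$, the multi-way sensitivity function at $\theta'$ equals $R/(1+R)$. The *optimal bound* $U$ is the supremum of $R$ over all networks with the given summary. Lower bounds follow by interchanging $a_1$ and $a_2$. We further write

$$w_j(b)=\ln\frac{\theta'_j(b)}{\theta_j(b)},\qquad \Delta_j=\max_b w_j(b)-\min_b w_j(b),\qquad \|\Delta\|=\Big(\sum_j\Delta_j^2\Big)^{1/2}.$$

If one parameter of $\theta_j$ is varied, $\Delta_j$ is the absolute change in its log-odds. Finally, $y_+=\max\{y,0\}$, and $[\,\cdot\,]$ is the indicator of a statement.

## 3 BOUNDING THE MULTI-WAY FUNCTIONS

We first describe all functions that are compatible with a summary. We then optimise over these functions, and conclude with bounds in closed form.

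### 3.1 DESCRIBING THE POSSIBLE FUNCTIONS

For $z\in\Omega=\Omega_1\times\cdots\times\Omega_n$, let

$$P(z)=\prod_j\theta_j(z_j),\qquad L(z)=\prod_j\frac{\theta'_j(z_j)}{\theta_j(z_j)}.$$

For a measure $\mu$ on $\Omega$ we write $\mu(L)=\sum_z\mu(z)L(z)$. A *split* is a tuple of non-negative measures $\mu_1,\ldots,\mu_K$ on $\Omega$ such that

- (i) $\mu_k$ has total mass $p_k$;
- (ii) the $j$th marginal of $\sum_k\mu_k$ is $q_j$, for every $j$;
- (iii) $\varepsilon\sum_k\mu_k(z)\le P(z)$, for every $z$.

**Lemma 3.1** *For every network with the given summary, there is a split such that $\Pr'(a_k,e)=\varepsilon\,\mu_k(L)$ for all $k$ and all shifts. Every split arises in this way. Hence $U$ is the maximum of $\mu_1(L)/\mu_2(L)$ over all splits.*

**Proof:** We use the standard device of moving parameters into auxiliary roots. Add independent roots $Z_j$ with distributions $\theta_j$. If $\theta_j$ is the distribution of a variable $B$ given the parent configuration $\pi$, let $B$ copy $Z_j$ whenever $\pi$ occurs. A merged entry is resolved at random in its fixed proportions. The distribution of the original variables is unchanged, both before and after a shift.

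The functions $F_k(z)=\Pr(a_k,e\mid Z=z)$ do not depend on $\theta$. With $\mu_k=PF_k/\varepsilon$, we therefore have $\Pr'(a_k,e)=\varepsilon\mu_k(L)$. Conditions (i) and (iii) are immediate. Conditioning on $Z_j=b$ amounts to setting $\theta_j(b)$ to one, so $\Pr(e\mid Z_j=b)=c_3+c_4$. Bayes' rule gives $\Pr(Z_j=b\mid e)=q_j(b)$, which is (ii).

Conversely, given a split, let $F_k=\varepsilon\mu_k/P$, so that $\sum_kF_k\le1$. Take roots $Z_j$ with a common child $Y\in\{0,\ldots,K\}$ that equals $k\ge1$ with probability $F_k(z)$. Let $e$ state that $Y\neq0$, and let $A=a_{\max\{Y,1\}}$. This network has the given summary and split. □

To relate the lemma to (1), let only $x=\theta_j(b)$ be varied, and let $m_k=\Pr(Z_j=b\mid a_k,e)$. Then

$$\Pr{}'(a_k,e)=\varepsilon p_k\Big(m_k\frac{x}{x_0}+(1-m_k)\frac{1-x}{1-x_0}\Big),\qquad \sum_kp_km_k=q. \tag{2}$$

For $K=2$, differentiation gives

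$$x_0(1-x_0)f'(x_0)=p(m_1-q)=(1-p)(q-m_2). \tag{3}$$

So (1) expresses that $m_1,m_2\in[0,1]$.

All $m_k\in[0,1]$ with $\sum_kp_km_k=q$ are in fact possible. Starting from any split, we can redivide $\sum_k\mu_k$ in the proportions $p_km_k$ where $z_j=b$, and in the proportions $p_k(1-m_k)$ elsewhere. For a one-way shift, $U$ is therefore exactly the bound of [19], and condition (iii) has no effect.

### 3.2 ESTABLISHING THE OPTIMAL BOUNDS

Lemma 3.1 leaves an optimisation problem with exponentially many variables. It is a multi-marginal transport problem, as in [1], with a capacity constraint, as in [14]. Because of (iii), the number of constraints is exponential as well. The problem can nevertheless be solved to any accuracy.

**Theorem 3.2** *There is a deterministic algorithm that takes the summary of a network, a shift and a tolerance $\eta\in(0,1)$, all rational, and returns a number $\hat U$ and a network $\mathcal N$ such that*

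1. *every network with the given summary has $R\le \hat U$;*
2. *$\mathcal N$ has exactly the given $\theta_j$, $q_j$ and $p_k$, has $\Pr(e)=(1-\eta)\varepsilon$, and has $R\ge(1-\eta)\hat U$.*

*The running time is polynomial in the length of the input and in $1/\eta$. The network $\mathcal N$ is singly connected, with at most two parents per variable.*

The proof combines two known techniques: the rounding of branching programs from approximate counting [9], and the ellipsoid method with approximate separation [4]. We begin by discretising $L$ and formulating a dual problem.

Let $\gamma=1+1/\lceil(2n+1)/\eta\rceil$, so that $\gamma^{-(2n+1)}\ge\exp(-\eta)\ge1-\eta$. Choose integers $u_j(b)$ with

$$\gamma^{u_j(b)}\le\theta'_j(b)/\theta_j(b)<\gamma^{u_j(b)+1}.$$

Let $u(z)=\sum_ju_j(z_j)$ and $M=\sum_j\max_b|u_j(b)|$. The number $M$ is polynomial in the input length and $1/\eta$. Since $\gamma^{u}\le L\le\gamma^{u+n}$, the *rounded ratio* $\tilde R=\mu_1(\gamma^u)/\mu_2(\gamma^u)$ satisfies

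$$\gamma^{-n}\tilde R\le R\le\gamma^n\tilde R,\qquad \gamma^{-2M}\le \tilde R\,p_2/p_1\le\gamma^{2M}. \tag{4}$$

Fix a threshold $\lambda=\gamma^ip_1/p_2$, where $i$ is an integer with $-2M\le i\le2M+1$. For $z\in\Omega$ and $k\ge1$, we define a vector $\phi(z,k)$ and a target vector $d$ as follows.

| coordinate | $\phi(z,k)$ | $d$ |
|---|---|---|
| $0$ | $\gamma^{u(z)}\big([k=1]-\lambda[k=2]\big)$ | $0$ |
| $k'\in\{1,\ldots,K\}$ | $[k=k']$ | $\varepsilon p_{k'}$ |
| $(j,b)$ with $b\in\Omega_j$ | $[z_j=b]$ | $\varepsilon q_j(b)$ |

We also let $\phi(z,0)=0$. For a *labelling* $\kappa:\Omega\to\{0,\ldots,K\}$ and a vector $y$, let

$$v(\kappa)=\sum_zP(z)\,\phi(z,\kappa(z)),\qquad \sigma(y)=\sum_zP(z)\max_{0\le k\le K}y\cdot\phi(z,k).$$

If some split has $\tilde R\ge\lambda$, then every $y$ with $y_0\ge0$ satisfies

$$y\cdot d\;\le\;\sum_{z}\sum_{k\ge1}\varepsilon\mu_k(z)\;y\cdot\phi(z,k)\;\le\;\sigma(y). \tag{5}$$

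The first inequality uses (i), (ii) and $\tilde R\ge\lambda$. The second uses (iii) and the non-negativity of the maximum.

**Lemma 3.3** *Given a rational $y$, we can construct in polynomial time an automaton that reads $z_1,\ldots,z_n$ in order and computes a labelling $\kappa$ with $y\cdot v(\kappa)\ge(1-\eta)\sigma(y)$. The vector $v(\kappa)$ can be computed exactly in polynomial time.*

**Proof:** From the form of $\phi$, we can write

$$\max_{k\ge1}y\cdot\phi(z,k)=\sum_jh_j(z_j)+\psi(u(z)),$$

with a maximising label $k(u(z))$ that depends on $u(z)$ only. By scaling $y$ and moving constants into $\psi$, we may assume that the $h_j(b)$ are non-negative integers and that $\psi$ is integer-valued. These integers have polynomial length. Let $H_j=\sum_{l\le j}\max_bh_l(b)$.

For $j=n,\ldots,0$ we define functions $V_j(u,t)$ that are non-decreasing in $t\in\{0,\ldots,H_j\}$. Here $u$ ranges over the at most $2M+1$ values of $u_1(z_1)+\cdots+u_j(z_j)$. We start with $V_n(u,t)=(t+\psi(u))_+$.

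Given $V_j$, we select *breakpoints* for each $u$. The first is $0$. The successor of a breakpoint $t$ is the least $t'$ with $V_j(u,t')>\gamma V_j(u,t)$, if there is one. Writing $\lfloor t\rfloor_{j,u}$ for the largest breakpoint not exceeding $t$, we have

$$V_j(u,\lfloor t\rfloor_{j,u})\ge V_j(u,t)/\gamma. \tag{6}$$

We now define

$$T_j(u,t,b)=\big(u+u_j(b),\ \lfloor t+h_j(b)\rfloor_{j,\,u+u_j(b)}\big),\qquad V_{j-1}(u,t)=\sum_b\theta_j(b)\,V_j\big(T_j(u,t,b)\big).$$

Rounding down is monotone, so $V_{j-1}$ is again non-decreasing in $t$.

Each value of $V_j$ is the expectation of a non-negative integer function of $z_{j+1},\ldots,z_n$. It is thus a rational of polynomial length, and if positive it lies between $\min_zP(z)$ and $H_n+\max|\psi|$. The number of breakpoints is therefore polynomial. Each is found by bisection, where an evaluation of $V_j$, $j<n$, needs only the stored breakpoints of layer $j+1$ and their values.

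The automaton starts in $(0,0)$ and applies $T_j$ upon reading $z_j$. It ends in a state $(u(z),t(z))$ with $t(z)\le\sum_jh_j(z_j)$. It outputs $k(u(z))$ if $t(z)+\psi(u(z))>0$, and $0$ otherwise. Consequently,

$$y\cdot v(\kappa)\;\ge\;\sum_zP(z)\big(t(z)+\psi(u(z))\big)_+\;=\;V_0(0,0)\;\ge\;\gamma^{-n}\sigma(y),$$

where the last step applies (6) once per layer. Since $\gamma^{-n}\ge1-\eta$, the inequality of the lemma follows. Each coordinate of $v(\kappa)$ is obtained by a forward pass over the automaton's states. □

We further use the following result [10, Theorem 6.4.1]. Suppose that a polyhedron is defined by rational inequalities of known maximal encoding length. Suppose also that an oracle, given a point, either confirms membership or returns a violated inequality. Then the ellipsoid method finds a point of the polyhedron, or reports that it is empty, in time polynomial in the dimension and the encoding length. We may assume that the method submits any point to the oracle before returning it.

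**Proof of Theorem 3.2:** For each threshold $\lambda$, we run the ellipsoid method on the system

$$y_0\ge0,\qquad y\cdot\big((1-\eta)d-v(\kappa)\big)\ge1\quad\text{for all labellings }\kappa. \tag{7}$$

The vectors $v(\kappa)$ have a common denominator and numerators of polynomial length, so the inequalities have polynomial encoding length. A query with $y_0<0$ is answered by the first inequality. For any other query we compute $\kappa$ from Lemma 3.3. We return its inequality if it is violated, and otherwise abort the run. Every answer given is correct, so the run takes polynomial time. There are two possible outcomes.

*The run is aborted.* At the last query we then have

$$(1-\eta)\sigma(y)\le y\cdot v(\kappa)<(1-\eta)\,y\cdot d.$$

By (5), every split has $\tilde R<\lambda$.

*The run is completed.* All queries were then rejected. The run is also a valid run for the subsystem of (7) that consists of the polynomially many inequalities returned, so this subsystem is infeasible. Let $\kappa_1,\kappa_2,\ldots$ be its labellings. By Farkas' lemma, there are weights $\alpha_l\ge0$ with sum one such that $\sum_l\alpha_lv(\kappa_l)$ is non-negative in coordinate $0$ and equals $(1-\eta)d$ in all other coordinates. We find these weights by linear programming.

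From the weights we build a network. It has roots $Z_j$ with distributions $\theta_j$, and a root $Y_0$ that selects the $l$th automaton with probability $\alpha_l$. For $j\ge1$, the variable $Y_j$ has parents $Y_{j-1}$ and $Z_j$, and records $l$ and the state of that automaton after $j$ steps. The variable $A$ and the evidence variable are children of $Y_n$. The evidence states that the output label $k$ is non-zero, and $A=a_{\max\{k,1\}}$. This network is singly connected and of polynomial size. By the choice of the weights, it satisfies

$$\Pr(a_k,e)=(1-\eta)\varepsilon p_k,\qquad \Pr(Z_j=b,e)=(1-\eta)\varepsilon q_j(b),\qquad \tilde R\ge\lambda.$$

It remains to choose the threshold. A split exists, since the summary stems from a network. By (4), the run for $i=-2M$ is therefore completed. The run for $i=2M+1$ is aborted, since (4) also holds for the constructed networks. Let $i$ be the largest index with a completed run, let $\mathcal N$ be its network, and let $\hat U=\gamma^{i+n+1}p_1/p_2$.

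The run for $i+1$ was aborted, so (4) gives $R\le\hat U$ for every network with the given summary. For $\mathcal N$, (4) gives

$$R\ge\gamma^{i-n}p_1/p_2=\gamma^{-(2n+1)}\hat U\ge(1-\eta)\hat U.\qquad □$$

### 3.3 ESTABLISHING BOUNDS IN CLOSED FORM

We now derive two explicit bounds. The first ignores $\varepsilon$ and, like (1), uses only the asymptotes. The second uses $\varepsilon$ and ignores the asymptotes.

For each $j$, divide $(0,1)$ into consecutive intervals of lengths $q_j(b)$, in order of decreasing $w_j(b)$. Let $z_j(t)$ be the entry whose interval contains $t$, and let $W(t)=\sum_jw_j(z_j(t))$. The next proof uses a classical rearrangement inequality [15] and the exchange idea behind the rearrangement algorithm [17].

**Proposition 3.4** *For $K=2$, we have $U\le\bar U$, where*

$$\bar U=\frac{1}{1-p}\,\exp\Big(-\frac1{1-p}\int_p^1W(t)\,dt\Big)\int_0^p\exp W(t)\,dt.$$

*If $\varepsilon\le\min_zP(z)$, then also $U\ge\bar U\exp(-\max_j\Delta_j^2/8)$.*

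**Proof:** Consider any split. Writing each factor of $L$ as the integral of an indicator, we find

$$\mu_1(L)=\int_{(0,\infty)^n}\mu_1\{z:\exp w_j(z_j)>y_j\text{ for all }j\}\,dy\;\le\int_{(0,\infty)^n}\min\Big\{p,\ \min_jq_j\{b:\exp w_j(b)>y_j\}\Big\}\,dy.$$

The sets $\{t:\exp w_j(z_j(t))>y_j\}$ are initial segments of $(0,1)$. The last integrand is thus the length of their common intersection with $(0,p)$, and the integral equals $\int_0^p\exp W$.

The $j$th marginal of $\mu_2$ has mass $1-p$ and is at most $q_j$, so $\mu_2(w_j)\ge\int_p^1w_j(z_j(t))\,dt$. Jensen's inequality gives

$$\mu_2(L)\ge(1-p)\exp\Big(\frac1{1-p}\int_p^1W\Big), \tag{8}$$

and $U\le\bar U$ follows.

If $\varepsilon\le\min_zP(z)$, then (iii) holds automatically. Let $\mu_1$ be the image of Lebesgue measure on $(0,p)$ under $t\mapsto z(t)$, so that $\mu_1(L)=\int_0^p\exp W$. Let $\mu_2$ minimise $\mu_2(L)$ among the measures with the same marginals as the image of $(p,1)$.

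Suppose that $z$ and $z'$ lie in the support of $\mu_2$ and that $\ln L(z)-\ln L(z')>\max_j\Delta_j$. Choose $j$ with $w_j(z_j)>w_j(z'_j)$, and exchange the $j$th entries of $z$ and $z'$. The two new values of $\ln L$ have the same sum as the old ones, and lie strictly between them. Moving equal small masses to the new tuples preserves the marginals and lowers $\mu_2(L)$, which is a contradiction.

On the support of $\mu_2$, therefore, $\ln L$ lies in an interval of length $\max_j\Delta_j$. Hoeffding's lemma states that $\mathbb E\exp X\le\exp(\mathbb EX+\delta^2/8)$ if $X$ lies in an interval of length $\delta$. So (8) is tight up to the stated factor. □

Among bounds that use only the asymptotes, $\bar U$ is thus optimal up to a factor that does not grow with $n$. Since $\bar U\le\frac{p}{1-p}\exp\sum_j\Delta_j$, it is never weaker than the additive Chan–Darwiche bound $\sum_j\Delta_j$.

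The inequality $R\le\bar U$ uses only (i), (ii) and the product form of $L$. It therefore also holds with one factor per probability table. In that case $w_j$ is the log-ratio of the new and old table entries, and $q_j$ is the posterior distribution of the table's variable and its parents. These posteriors are not part of the summary, but result from the same propagation. We refer to this form as the *table version* of the bound.

The proposition also explains why Theorem 3.2 involves a tolerance.

**Corollary 3.5** *Computing $U$ exactly is NP-hard.*

**Proof:** It is NP-hard to decide whether positive integers $r_1,\ldots,r_n$ can be divided into two groups with equal products [16]. Take $\Omega_j=\{0,1\}$ and

$$\theta_j(1)=\tfrac12,\quad q_j(1)=\tfrac34,\quad p=\tfrac12,\quad \varepsilon=2^{-n},\quad \theta'_j(1)=\frac{r_j}{r_j+1}.$$

Then $L(z)$ is proportional to $\prod_jr_j^{z_j}$, and $\bar U=(\prod_jr_j)^{1/2}$. If $U=\bar U$, then (8) is an equality for an optimal split, which forces $\prod_jr_j^{z_j}=\bar U$ on the support of $\mu_2$. Conversely, given such a $z$, let $\mu_2$ put mass $\frac14$ on $z$ and on its complement, and let $\mu_1$ put mass $\frac12$ on $(1,\ldots,1)$. This split attains $\bar U$. Hence a division exists iff $U^2=\prod_jr_j$. □

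For the second bound, let $\ell_k=\ln(1/(p_k\varepsilon))$, and let $m_{kj}$ be the distribution of $Z_j$ given $a_k$ and $e$. Write $D$ for the Kullback–Leibler divergence. Pinsker's inequality states that $D\ge2\,\mathrm{TV}^2$, where TV is the total variation distance. The distribution $Q=\mu_k/p_k$ satisfies $Q\le P\exp\ell_k$ by (iii). Therefore

$$\sum_jD(m_{kj}\,\|\,\theta_j)=D(Q\,\|\,P)-D\Big(Q\,\Big\|\,\prod_jm_{kj}\Big)\le\ell_k. \tag{9}$$

This is the entropy argument for Chang's inequality [11, 12]. Estimates like (10) below are also familiar from composition in differential privacy [3, 5].

**Proposition 3.6** *Let $\rho=\|\Delta\|/\sqrt8$ and $G(\alpha,\beta,\rho)=2\int_0^\rho\big((\alpha-y)_++\beta+y\big)\,dy$. Every network satisfies*

$$\ln R-\ln(p_1/p_2)\le G\big(\sqrt{\ell_1},\sqrt{\ell_2},\rho\big).$$

*For $\rho\le\sqrt{\ell_1}$, the bound equals $\|\Delta\|\,(\sqrt{\ell_1}+\sqrt{\ell_2})/\sqrt2$.*

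*Moreover, for every $\zeta<1$ there is an $\varepsilon_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$, all $p_1,\ldots,p_K$ and all $\rho>0$, some network and shift with these values attain at least $\zeta$ times the bound.*

**Proof:** For $\tau\in[0,1]$, let $\theta_j^\tau$ be proportional to $\theta_j\exp(\tau w_j)$. Let $\ell_k(\tau)$ and $m^\tau_{kj}$ be the corresponding quantities in the network with these parameters. Since $F_k$ is neither identically zero nor identically one, $0<\ell_k(\tau)<\infty$. Differentiation gives

$$|\ell_k'(\tau)|=\Big|\sum_{j,b}w_j(b)\big(m^\tau_{kj}(b)-\theta_j^\tau(b)\big)\Big|\le\sum_j\Delta_j\,\mathrm{TV}(m^\tau_{kj},\theta^\tau_j)\le\|\Delta\|\sqrt{\ell_k(\tau)/2},$$

where the last step uses the Cauchy–Schwarz inequality, Pinsker's inequality and (9). It follows that

$$\big|\sqrt{\ell_k(1)}-\sqrt{\ell_k}\,\big|\le\rho. \tag{10}$$

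Hence $\ln R=\ell_2(1)-\ell_1(1)\le(\sqrt{\ell_2}+\rho)^2-(\sqrt{\ell_1}-\rho)_+^2$. Subtracting $\ln(p_1/p_2)=\ell_2-\ell_1$ gives the bound.

For the last claim, let $\varepsilon<\frac12$. Take $n$ uniform binary roots, and raise the log-odds of each by $\rho\sqrt{8/n}$. As $n\to\infty$, the variable $S=(2\sum_jZ_j-n)/\sqrt n$ becomes normal with variance one. Its limiting mean is $0$ before the shift and $\sqrt2\rho$ after it.

Let $F_1$ indicate the upper tail of $S$ with probability $p_1\varepsilon$, and let $F_2$ indicate the lower tail with probability $p_2\varepsilon$, using fractional values at the boundaries. Let the other $F_k$ be the multiples of $1-F_1-F_2$ with expectations $p_k\varepsilon$. Write $\bar\Phi$ for the standard normal tail function, and define $\beta_k$ by $\bar\Phi(\sqrt2\beta_k)=p_k\varepsilon$. Then $\ln R-\ln(p_1/p_2)$ tends to

$$\ln\frac{\bar\Phi(\sqrt2(\beta_1-\rho))}{\bar\Phi(\sqrt2\beta_1)}+\ln\frac{\bar\Phi(\sqrt2\beta_2)}{\bar\Phi(\sqrt2(\beta_2+\rho))}\;\ge\;G(\beta_1,\beta_2,\rho),$$

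where we used that $-(\ln\bar\Phi)'(y)\ge y_+$.

Choose $c\in(0,1)$ with $c^2>\zeta$. We have $\ell_k\ge\ln(1/\varepsilon)$, and $\beta_k/\sqrt{\ell_k}\to1$ as $\ell_k\to\infty$. So $\beta_k\ge c\sqrt{\ell_k}$ once $\varepsilon$ is small enough in terms of $c$. The function $G$ is non-decreasing in each argument and homogeneous of degree two. The limit is therefore at least $c^2G(\sqrt{\ell_1},\sqrt{\ell_2},\rho)$, and any sufficiently large $n$ will do. □

**Example 3.1** The running example of [19] has $x_0=0.1$, $p=0.6$ and $s=-2$, so that $q=1/7$. Consider 300 such parameters from different tables, and raise the log-odds of each by $0.02$. The Chan–Darwiche bound allows any output probability from about $0.004$ to about $0.998$. Proposition 3.4 lowers the upper end to about $0.993$, and shows that the asymptotes alone permit essentially nothing better. If we also know that $\Pr(e)=0.01$, then Proposition 3.6 confines the output to $[0.32,\,0.83]$. This interval holds for all shifts of at most this size, whatever their directions. □

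## 4 APPLYING THE BOUNDS

We return to the two applications studied in [19], with $K=2$, and then address admissible deviations for arbitrary $K$.

### 4.1 BOUNDING SENSITIVITY VALUES JOINTLY

Choose any one parameter from each $\theta_j$, with original value $x_j$ and sensitivity function $f_j$. Let $g_j=x_j(1-x_j)f_j'(x_j)$. The bounds (1) allow $\sum_jg_j^2$ to grow linearly with $n$. For a given $\Pr(e)$, however, the sum is bounded.

**Proposition 4.1** *Every network satisfies*

$$\sum_jg_j^2\;\le\;\frac{p(1-p)}2\Big(p\ell_1+(1-p)\ell_2-\sum_jD(q_j\,\|\,\theta_j)\Big)\;\le\;\frac{p(1-p)}2\,\ln\frac2{\Pr(e)}.$$

*For each $p$, the constant in the first inequality is optimal.*

**Proof:** From $q_j=p_1m_{1j}+p_2m_{2j}$, we have

$$\sum_kp_kD(m_{kj}\,\|\,\theta_j)=D(q_j\,\|\,\theta_j)+\sum_kp_kD(m_{kj}\,\|\,q_j).$$

By (3) and Pinsker's inequality, the last sum is at least $2g_j^2/p+2g_j^2/(1-p)$. Summing over $j$ and using (9) gives the first inequality. The second holds because the entropy of $(p,1-p)$ is at most $\ln2$.

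In the networks from the proof of Proposition 3.6, symmetry gives $m_{kj}(1)=\frac12+\mathbb E[S\mid a_k,e]/(2\sqrt n)$. Let first $n\to\infty$ and then $\Lambda=\ln(1/\varepsilon)\to\infty$. The two conditional means are $\pm(1+o(1))\sqrt{2\Lambda}$, and $\sum_jD(q_j\,\|\,\theta_j)=(2p-1)^2\Lambda+o(\Lambda)$. Both sides of the first inequality are then asymptotic to $2p^2(1-p)^2\Lambda$. □

In particular, at most $\ln(2/\Pr(e))/(8\delta^2)$ conditional distributions contain a parameter with $|g_j|\ge\delta$, however large the network is.

**Example 4.1** For the parameters of Example 3.1, the bounds (1) give approximately $-0.95\le f_j'(x_j)\le0.63$. They limit the Euclidean norm of the 300 sensitivity values, which is the largest multi-way sensitivity value in the sense of [2], to $16.5$. With $\Pr(e)=0.01$ and $\sum_jD(q_j\,\|\,\theta_j)\approx2.74$, Proposition 4.1 reduces this limit to $6.2$.

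The table version of Proposition 3.4 can tighten even the individual bounds. Suppose that one of the parameters is $p(b\mid\pi)$, with $\Pr(\pi\mid e)=0.1$. From $s=-2$ we find $\Pr(b,\pi\mid e)=37/700$. Differentiating the bound on either side of $x_0$ now gives $-0.34\le f'(x_0)\le0.25$. □

### 4.2 COUNTING VERTICES

A vertex in the unit window indicates that a parameter may be influential even if its sensitivity value is small [21]. The probability of the evidence also limits how often this can occur.

**Proposition 4.2** *Let $J$ be the set of all $j$ for which $f_j$ has a vertex in the unit window. Then*

$$\sum_{j\in J}x_j(1-x_j)\le12(\ell_1+\ell_2).$$

**Proof:** Fix $j\in J$. Let $\nu=x_j(1-x_j)$ and $\xi_k=(m_k-x_j)/\nu$, with $m_k$ as in (2). Then

$$f_j'(x)=\frac{p(1-p)(\xi_1-\xi_2)}{\big(1+(p\xi_1+(1-p)\xi_2)(x-x_j)\big)^2}.$$

If both $|\xi_k|\le\frac12$, then $|f'_j|<1$ on $[0,1]$. Hence $|m_k-x_j|>\nu/2$ for some $k$.

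The divergence of $(m,1-m)$ from $(x_j,1-x_j)$ equals $\int_{x_j}^m\frac{m-y}{y(1-y)}\,dy$, and increases as $m$ moves away from $x_j$. For $|y-x_j|\le\nu/2$ we have $y(1-y)\le3\nu/2$. At $m=m_k$, the divergence is therefore at least $(\nu^2/8)/(3\nu/2)=\nu/12$. Merging entries cannot increase a divergence, so $D(m_{kj}\,\|\,\theta_j)\ge\nu/12$. Summing over $J$ and applying (9) for $k=1,2$ completes the proof. □

### 4.3 BOUNDING ADMISSIBLE DEVIATIONS

Suppose that $p_1>p_2\ge\cdots\ge p_K$. An admissible deviation describes how far a parameter can move before $a_1$ ceases to be most likely [21]. Finding evidence-dependent properties of these deviations was left open in [19]. We call a shift *safe* if $a_1$ remains a most likely value in every network with the given summary.

**Proposition 4.3**

1. *Let one parameter be raised from $x_0$ to $x<1$, and let $\omega=\dfrac{x(1-x_0)}{x_0(1-x)}$. The shift is safe iff*
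$$(\omega-1)\cdot\min\{q,\ p_2,\ 1-q-p_1+p_2\}\le p_1-p_2.$$
*For $0<x<x_0$, the same holds with $\omega$ and $q$ replaced by $1/\omega$ and $1-q$.*

2. *A shift of any number of parameters is safe if*
$$\|\Delta\|\le\sqrt2\,\big(\sqrt{\ell_2}-\sqrt{\ell_1}\big).$$
*The constant $\sqrt2$ cannot be increased.*

**Proof:** For the first part, let $y_k=p_km_k$. By (2), $\Pr'(a_k,e)$ is proportional to $p_k+(\omega-1)y_k$. So $a_k$ overtakes $a_1$ iff $(\omega-1)(y_k-y_1)>p_1-p_k$.

By Section 3.1, the possible vectors $y$ are exactly those with $0\le y_k\le p_k$ and $\sum_ky_k=q$. They satisfy $y_k\le\min\{q,p_k\}$ and $y_1\ge(q-1+p_1)_+$. Both bounds are attained by assigning mass to $y_k$ first and to $y_1$ last. The maximum of $y_k-y_1$ is thus $\min\{q,\,p_k,\,1-q-p_1+p_k\}$. Among all $k\ge2$, this maximum is largest, and $p_1-p_k$ is smallest, for $k=2$. The claim for $x<x_0$ follows by considering $1-x$.

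For the second part, the condition states that $2\rho\le\sqrt{\ell_2}-\sqrt{\ell_1}$. For all $k\ge2$, (10) then gives

$$\sqrt{\ell_1(1)}\le\sqrt{\ell_1}+\rho\le\sqrt{\ell_k}-\rho\le\sqrt{\ell_k(1)}.$$

Now let $\|\Delta\|$ be $C>1$ times the stated radius, and apply Proposition 3.6 with $a_1$ and $a_2$ interchanged. Its bound is at least $2\rho(\sqrt{\ell_1}+\sqrt{\ell_2})=C\ln(p_1/p_2)$. With $\zeta>1/C$ and $\varepsilon$ small, we obtain a network in which $a_2$ overtakes $a_1$. □

For a shift outside this radius, Theorem 3.2 can be applied to each pair $(a_k,a_1)$. If all resulting bounds are at most one, the shift is safe. Otherwise, we obtain a network in which some $a_k$ becomes more than $1-\eta$ times as likely as $a_1$. That network has the given summary, apart from a factor $1-\eta$ in $\Pr(e)$.

**Example 4.2** Consider a single parameter with $x_0=0.1$ and $s=-2$, and a binary variable of interest with $p=0.6$. The evidence-invariant bounds of [18] guarantee that $a_1$ remains most likely for $x$ between approximately $0.069$ and $0.143$. By Proposition 4.3, every decrease is safe, and an increase is safe iff $\omega\le2.4$. The safe range is therefore exactly $0<x\le4/19\approx0.211$. □

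## 5 CONCLUSIONS

We extended the evidence-dependent bounds of Renooij and Van der Gaag from one parameter to arbitrary simultaneous shifts, without requiring any further propagation. The optimal bound is NP-hard to compute exactly, yet can be established in polynomial time up to an arbitrarily small relative change in the bound and in the probability of the evidence. That probability also limits the joint effect of all parameters, regardless of the size of the network. For admissible deviations, we gave the exact one-way range and a multi-way radius with an optimal constant.

The algorithm of Theorem 3.2 relies on the ellipsoid method, and we do not claim that it is fast in practice. The two closed forms are cheap to evaluate, but each uses only part of the summary. Whether a single closed form can be nearly optimal for every summary remains open.
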